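# Volume of the weak and the strong core of incomplete cooperative games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only some values of an $n$-person game are known, its core lies between the strong core and the weak core. These are the intersection and the union of the cores of all extensions from a given class. We ask how many values bring them close to the core in volume radius, the $(n-1)$-th root of the volume. We assume that the core has positive volume, and we allow the known coalitions to depend on the game.

For every convex game, $6n$ values bring the weak core of convex extensions within an absolute constant factor of the core. For 3-monotone games and extensions, $4n^2$ values bring the weak and the strong core within a factor $e$ of each other. Neither result extends to the next larger class: with $m$ values, the worst-case factor is $\Omega(\sqrt{n/\log m})$ for the weak core of superadditive extensions and for the strong core of convex extensions. For every fixed $k$, the worst-case factor for the weak core of $k$-monotone extensions stays bounded away from 1 unless $m$ is exponential.

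## 1 Introduction

A cooperative game in the sense of von Neumann and Morgenstern [17] assigns a value to each of $2^n$ coalitions, and in practice few of these values are available. Incomplete games, introduced by Willson [22], describe this situation. Their superadditive, convex and positive extensions were studied in [15, 5], and the choice of coalitions to reveal was studied in [21]. Černý [4] proposed to enclose a solution concept between its strong and weak versions. He found that with minimal information the core has only trivial approximations, even for positive games. He asked for tools to measure the strength of approximations, for instance by volume, and suggested $k$-monotone games as a scale on which to locate changes in approximability. The question about volume is repeated in [6].

Earlier results give little reason for optimism. Polynomially many deterministic oracle calls cannot determine the volume radius of a general convex body within a constant factor [1]. Polynomially many queries approximate a monotone submodular function everywhere only within about $\sqrt n$ [9, 20]. For cores, there are exact volume formulas that use the complete game [18], and volume ratios have been measured experimentally [3]. Lee [11] certifies the minimum cut of a graph by nearly linearly many cut values. We know of no earlier bounds on the volume of weak or strong cores in terms of the number of known values.

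We show that few values suffice, and that the two approximations change behaviour at different places. The weak core changes between superadditivity and convexity, and the strong core between convexity and 3-monotonicity. Our upper bounds assert that good coalitions exist for each game, not that they can be found with few queries. Our lower bounds hold for every choice of coalitions, so they also apply to adaptive procedures.

Sections 2 and 3 give the background on complete and incomplete games. Section 4 contains the results and their proofs, and Section 5 lists open problems.

## 2 Complete cooperative games

A *game* on $N=\{1,\dots,n\}$, $n\ge2$, is a function $v\colon2^N\to\mathbb R$ with $v(\emptyset)=0$. We write $d=n-1$, $x(S)=\sum_{i\in S}x_i$, $t_+=\max\{t,0\}$ and $\partial_iv(S)=v(S\cup i)-v(S)$.

**Definition 1.** A game $v$ is

1. *superadditive* if $v(S)+v(T)\le v(S\cup T)$ for disjoint $S,T$;
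2. *$k$-monotone* ($k\ge2$) if $\partial_{i_1}\cdots\partial_{i_j}v(S)\ge0$ for $2\le j\le k$ and distinct $i_1,\dots,i_j\notin S$;
3. *positive* if it is a non-negative combination of unanimity games $u_T$, where $u_T(S)$ is 1 for $S\supseteq T$ and 0 otherwise.

These classes are denoted by $S^n$, $M_k^n$ and $P^n$. The class of *convex* (supermodular) games is $C^n=M_2^n$, and
$$P^n\subseteq\dots\subseteq M_3^n\subseteq C^n\subseteq S^n.$$

### 2.1 The core and its volume

The *core* of $v$ is $\mathcal C(v)=\{x\in\mathbb R^N: x(N)=v(N),\ x(S)\ge v(S)\text{ for all }S\}$.

The volume of a subset of a hyperplane $x(N)=\text{const}$ is its Lebesgue measure after one coordinate is deleted. The choice of coordinate does not matter, and $\mathbb R^0$ has volume 1. We call $v$ *non-degenerate* if $\operatorname{vol}\mathcal C(v)>0$.

**Theorem 1** (Brunn–Minkowski; Rogers–Shephard [19]).

1. On nonempty compact convex subsets of $\mathbb R^d$, the function $\operatorname{vol}^{1/d}$ is concave under Minkowski combinations.
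2. Every convex body $X\subseteq\mathbb R^d$ satisfies $\operatorname{vol}(X-X)\le4^d\operatorname{vol}X$.
3. Let $X=-X$ be a convex body in $\mathbb R^a\times\mathbb R^b$. Let $X'$ be its projection to $\mathbb R^a$ and $X''$ its section by $\{0\}\times\mathbb R^b$. Then
$$\binom{a+b}{a}^{-1}\operatorname{vol}X'\operatorname{vol}X''\le\operatorname{vol}X\le\operatorname{vol}X'\operatorname{vol}X''.$$

### 2.2 Submodular functions

For a submodular $f\colon2^V\to\mathbb R$ with $f(\emptyset)=0$, let
$$\mathcal B(f)=\{z\in\mathbb R^V:z(V)=f(V),\ z(S)\le f(S)\text{ for all }S\}.$$
A *marginal vector* of a set function lists its increments along a maximal chain of sets.

**Theorem 2** (see [8]). Let $f,g$ be submodular and $p$ supermodular on $2^V$, all vanishing at $\emptyset$.

1. $\mathcal B(f)$ is the convex hull of the marginal vectors of $f$, and $\mathcal B(f+g)=\mathcal B(f)+\mathcal B(g)$. The same holds for cores of convex games.
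2. If $U_t$ is the set of elements lying in at least $t$ of the sets $D_1,\dots,D_h$, then $\sum_{t=1}^hf(U_t)\le\sum_{j=1}^hf(D_j)$.
3. For $A\subseteq V$, the function $S\mapsto\min_{T\subseteq A}f(S\cup T)$ is submodular on $V\setminus A$.
4. (Frank's sandwich theorem) If $p\le g$, there is $y\in\mathbb R^V$ with $p(A)\le y(A)\le g(A)$ for all $A$.

**Definition 2.** A *connectivity function* on $N$ is a submodular $\kappa$ with $\kappa(\emptyset)=0$ and $\kappa(S)=\kappa(N\setminus S)$. It is *strict* if $\kappa(S)>0$ for $\emptyset\ne S\ne N$. For $S\subseteq B\subseteq N$, we put $\kappa_B(S)=\min\{\kappa(T):T\cap B=S\}$.

A convex game $v$ has the connectivity function
$$\kappa^v(S)=v(N)-v(S)-v(N\setminus S).$$
We have $\mathcal C(v)=\mathcal B(f)$ for $f(S)=v(N)-v(N\setminus S)$, and $-\mathcal C(v)=\mathcal B(-v)$. Hence
$$\mathcal C(v)-\mathcal C(v)=\mathcal B(\kappa^v).\tag{1}$$
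In particular, $\kappa^v$ is strict if $v$ is non-degenerate.

**Lemma 3.** Let $\kappa$ be a connectivity function on $N$.

1. $\kappa\ge0$, and both $\kappa(S\cup T)$ and $\kappa(S\setminus T)$ are at most $\kappa(S)+\kappa(T)$.
2. $\kappa_B$ is a connectivity function on $B$, strict if $\kappa$ is. The set $\mathcal B(\kappa_B)$ consists of the points of $\mathcal B(\kappa)$ that vanish outside $B$.
3. If $A\subsetneq N$, every $u\in\mathbb R^A$ with $|u(T)|\le\kappa(T)$ for all $T\subseteq A$ extends to a point of $\mathcal B(\kappa)$.

*Proof.* We have $2\kappa(S)\ge\kappa(\emptyset)+\kappa(N)=0$, and the rest of part 1 follows from submodularity and symmetry. Part 2 follows from the definitions and Theorem 2.3.

For part 3, let $f(S)=\min_{T\subseteq A}(\kappa(S\cup T)-u(T))$ for $S\subseteq N\setminus A$. This function is submodular, and the assumption gives $f(\emptyset)=0$ and $f(N\setminus A)=-u(A)$. Any point of $\mathcal B(f)$ completes $u$. ∎

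## 3 Incomplete cooperative games

An *incomplete game* $(N,\mathcal K,v)$ records the values of $v$ on a family $\mathcal K\subseteq2^N$. We always assume that $\mathcal K$ contains the family $\mathcal K_{\min}$ formed by $\emptyset$, $N$ and the singletons. For a class $C$, a *$C$-extension* is a game $w\in C$ that agrees with $v$ on $\mathcal K$.

**Definition 3** [4]. The *weak core* $\cup\mathcal C(C,\mathcal K)(v)$ is the union of the cores of all $C$-extensions. The *strong core* $\cap\mathcal C(C,\mathcal K)(v)$ is their intersection.

For our classes both sets are compact and convex. For the weak core, this is because it is a projection of a polyhedron and lies in the imputation set. For $\mathcal K_{\min}$ and a non-degenerate positive game with $n\ge4$, the weak core is the whole imputation set and the strong core is empty, even for $C=P^n$ [4].

## 4 Approximations of the core

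**Definition 4.** For a non-degenerate $v\in C$, the *weak ratio* and the *strong ratio* are
$$\rho^\cup(C,\mathcal K,v)=\left(\frac{\operatorname{vol}\cup\mathcal C(C,\mathcal K)(v)}{\operatorname{vol}\mathcal C(v)}\right)^{1/d},\qquad \rho^\cap(C,\mathcal K,v)=\left(\frac{\operatorname{vol}\mathcal C(v)}{\operatorname{vol}\cap\mathcal C(C,\mathcal K)(v)}\right)^{1/d}.$$

Both ratios lie in $[1,\infty]$, and neither increases when $\mathcal K$ grows or $C$ shrinks. A weak ratio $\rho$ means that the weak core has the volume of the core dilated by $\rho$.

**Table 1.** The number of known values needed, for the worst non-degenerate game in the class, to bound the ratio by a sufficiently large absolute constant.

| Class of the game and its extensions | Weak core | Strong core |
|---|---|---|
| $S^n$ | $2^{\Omega(n)}$ (Theorem 11) | $2^{\Omega(n)}$ (Theorem 12) |
| $C^n$ | $\Theta(n)$ (Theorems 7, 13) | $2^{\Omega(n)}$ (Theorem 12) |
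| $M_k^n$ for $k\ge3$, and $P^n$ | $\Theta(n)$ (Theorems 10, 13) | $O(n^2)$ (Theorem 10) |

We prove the upper bounds first and then give the examples that limit them.

### 4.1 The weak core of convex extensions

The inequalities $x(S)\ge v(S)$ for $S\in\mathcal K$ are not enough here, as Theorem 11 will show. We need a few values from which convexity implies exponentially many further inequalities. We find them in rounds, each of which removes a constant fraction of the players.

The first lemma makes overlapping sets disjoint by uncrossing, in the spirit of isolating cuts [12]. We write $P_I=\bigcup_{j\in I}P_j$.

**Lemma 4.** Let $Y,Z$ be disjoint sets. Let $f\ge-\mu$ be submodular on $Y\cup Z$, with $f(\emptyset)=0$ and $f\ge0$ on the subsets of $Y$. Suppose that each $j\in Z$ has a set $D_j$ with $D_j\cap Z=\{j\}$ and $f(D_j)\le0$. Then there are pairwise disjoint sets $H\subseteq Y$ and $P_j$, $j\in Z$, such that $P_j\cap Z=\{j\}$ and
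$$f(H\cup P_I)\le\mu\quad\text{for all }I\subseteq Z.$$

*Proof.* Define $U_t$ as in Theorem 2.2, and put $H=U_2$ and $P_j=D_j\setminus H$. For $t\ge2$ we have $U_t\subseteq Y$, so $f(U_t)\ge0$. Since $\sum_tf(U_t)\le0$, we get $f(H)\le-f(U_1)\le\mu$.

Now add the sets $D_j$, $j\in I$, to $H$ one at a time. The current set $G$ meets the next $D_j$ inside $Y$. Therefore $f(G\cup D_j)\le f(G)+f(D_j)-f(G\cap D_j)\le f(G)$. ∎

The next lemma selects the players of one round.

**Lemma 5.** Let $\kappa$ be a strict connectivity function on $B$, where $|B|\ge2$, and let $M(X)=\max_{T\subseteq X}\kappa(T)$. There are a set $A\subsetneq B$ with $|A|\ge|B|/24$, a partition $\mathcal X$ of $A$, and a positive vector $y\in\mathbb R^A$ with a constant value $y_X$ on each $X\in\mathcal X$, such that
$$y(T)\le8\kappa(T)\quad\text{for all }T\subseteq A,\qquad\qquad\sum_{X\in\mathcal X}\frac{M(X)}{y_X}\le12|A|.$$

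*Proof.* We first sort the players by scale. Choose an integer $\ell_0$ with $M(X)>2^{\ell_0}|X|$ for every nonempty $X$. For $\ell=\ell_0,\ell_0+1,\dots$, let $L_\ell$ be an inclusion-maximal set of unassigned players satisfying $M(L_\ell)\le2^{\ell+1}|L_\ell|$. It may be empty, but every player is eventually assigned. By Lemma 3.1, $M$ is subadditive. The maximality of $L_{\ell-1}$, or the choice of $\ell_0$, therefore gives
$$M(X)\ge2^\ell|X|\quad\text{for all }X\subseteq L_\ell.\tag{2}$$

Put $n_\ell=|L_\ell|$. Keep only the indices $\ell$ in one residue class modulo 4, chosen so that $n'=\sum_\ell n_\ell\ge|B|/4$. All indices below belong to this class. Set $y_i=2^\ell$ for $i\in L_\ell$, and let $f(T)=\kappa(T)-y(T)/8$.

Start with $A=\emptyset$ and scan the retained players in order of increasing $\ell$. Add a player to $A$ whenever $f$ stays non-negative on all subsets of $A$. This gives the first inequality of the lemma. It also gives $A\ne B$, because $\kappa(B)=0$.

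To bound $|A|$, fix $\ell$ and put
$$a_\ell=|A\cap L_\ell|,\qquad s_\ell=\sum_{\ell'<\ell}2^{\ell'}n_{\ell'},\qquad\mu=\frac{2^\ell n_\ell+s_\ell}{8}.$$
Apply Lemma 4 with $Z=L_\ell\setminus A$ and $Y=A\cap\bigcup_{\ell'\le\ell}L_{\ell'}$, taking for $D_j$ a set that caused the rejection of $j$. This is possible because $y(Y\cup Z)/8\le\mu$. We obtain $\kappa(H\cup P_I)\le2\mu$ for all $I\subseteq Z$, including $I=\emptyset$. Hence $\kappa(P_I)\le4\mu$.

Let $Z_0$ consist of those $j\in Z$ for which $P_j$ misses $A\cap L_\ell$. The sets $P_j$ are disjoint, so $|Z_0|\ge n_\ell-2a_\ell$. For $I\subseteq Z_0$, the set $P_I\setminus I$ lies in the lower levels, so
$$\kappa(P_I\setminus I)\le\sum_{\ell'<\ell}M(L_{\ell'})\le2s_\ell.$$
Thus $\kappa(I)\le4\mu+2s_\ell$, and (2) yields
$$2^\ell(n_\ell-2a_\ell)\le M(Z_0)\le\tfrac12\,2^\ell n_\ell+\tfrac52\,s_\ell.$$

Divide by $2^\ell$ and sum over $\ell$. Since $\sum_\ell2^{-\ell}s_\ell\le n'(16^{-1}+16^{-2}+\cdots)=n'/15$, we get $2|A|\ge n'/2-n'/6$. So $|A|\ge n'/6\ge|B|/24$.

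Finally, let $\mathcal X$ consist of the nonempty sets $A\cap L_\ell$. Then $\sum_XM(X)/y_X\le2n'\le12|A|$. ∎

The third lemma says which values should be known. It uses the fact that a local maximum of a submodular function dominates its subsets and supersets (see [7]).

**Lemma 6.** Let $\kappa$ be a connectivity function on $N$, let $X\subseteq B\subseteq N$, and let $M=\max_{T\subseteq X}\kappa_B(T)$. There is a family $\mathcal F$ of at most $2|X|$ coalitions with the following property.

Let $\bar\kappa$ be the pointwise supremum of a nonempty set of connectivity functions that agree with $\kappa$ on $\mathcal F$. If $z\in\mathbb R^N$ vanishes outside $B$ and $|z(S)|\le\bar\kappa(S)$ for all $S$, then $\sum_{i\in X}|z_i|\le32M$.

*Proof.* Choose $R\subseteq X$ with $\kappa_B(R)=M$. Let $(R_0,Z)$ be one of the pairs $(R,X\setminus R)$ and $(B\setminus R,R)$, omitting a pair with $Z=\emptyset$. By maximality and symmetry, $\kappa_B(R_0)=M$ and $\kappa_B(R_0\cup j)\le M$ for all $j\in Z$.

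Choose $Q$ with $Q\cap B=R_0$ and $\kappa(Q)=M$. Put $Y=N\setminus(B\cup Q)$ and $f(D)=\kappa(Q\cup D)-M$ for $D\subseteq Y\cup Z$. Then $f\ge-M$, and $f\ge0$ on the subsets of $Y$.

For $j\in Z$, take $T$ with $T\cap B=R_0\cup j$ and $\kappa(T)\le M$. Since $\kappa(T\cap Q)\ge\kappa_B(R_0)=M$, submodularity gives $\kappa(T\cup Q)\le M$. So Lemma 4 applies with $D_j=T\setminus Q$. It gives $\kappa(Q\cup H\cup P_I)\le2M$ for all $I\subseteq Z$, and therefore $\kappa(P_I)\le4M$.

Let $J\subseteq Z$ maximise $\kappa(P_J)$. Put $P_J$ and all the sets $P_{J\triangle j}$, $j\in Z$, into $\mathcal F$. These are at most $2|Z|$ sets. If a connectivity function $\kappa'$ agrees with $\kappa$ on them, then $J$ is a local maximum of the submodular function $I\mapsto\kappa'(P_I)$. By decreasing increments, $\kappa'(P_I)\le\kappa(P_J)\le4M$ whenever $I\subseteq J$ or $J\subseteq I\subseteq Z$.

For all these $I$ we have $|z(I)|=|z(P_I)|\le4M$. Comparing the largest and the smallest $z(I)$ over $I\subseteq J$ gives $\sum_{i\in J}|z_i|\le8M$. The same comparison over $I\supseteq J$ gives $\sum_{i\in Z\setminus J}|z_i|\le8M$. The two choices of $Z$ partition $X$, which proves the lemma. ∎

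**Theorem 7.** For every non-degenerate convex game $v$, there is a family $\mathcal K$ with $|\mathcal K|\le6n$ and
$$\rho^\cup(C^n,\mathcal K,v)\le3\cdot10^6.$$

*Proof.* Let $\kappa=\kappa^v$ and $B_0=N$. While $|B_t|\ge2$, apply Lemma 5 to $\kappa_{B_t}$ to obtain $A_t$, $\mathcal X_t$ and $y$, and put $B_{t+1}=B_t\setminus A_t$. The process ends with one player, so $\sum_t|A_t|=d$.

Apply Lemma 6 to every $X\in\mathcal X_t$ with $B=B_t$. Let $\mathcal K$ consist of the resulting sets, their complements, the sets $\{1,\dots,j\}$, and $\mathcal K_{\min}$. Then $|\mathcal K|\le4d+2n\le6n$.

Let $\bar\kappa$ be the supremum of $\kappa^w$ over all convex extensions $w$. It is at most $v(N)-\sum_iv(i)$. The set
$$W=\{z:z(N)=0,\ |z(S)|\le\bar\kappa(S)\text{ for all }S\}$$
is a symmetric convex body containing $\mathcal B(\kappa)$. The marginal vector $x^0$ of the order $1,\dots,n$ is determined by $\mathcal K$, so it lies in the core of every convex extension. By (1), the weak core lies in $x^0+W$.

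Let $W_t$ and $Q_t$ be the sets of points of $W$ and of $\mathcal B(\kappa)$, respectively, that vanish outside $B_t$. Fix $t$ and write $a=|A_t|$. By Lemmas 5 and 6, every $z\in W_t$ satisfies
$$\sum_{i\in A_t}|z_i|/y_i\le384a.$$
So the projection of $W_t$ to $\mathbb R^{A_t}$ has volume at most $\frac{(768a)^a}{a!}\prod_iy_i\le(768e)^a\prod_iy_i$. By Lemmas 3 and 5, the projection of $Q_t$ contains the box $\prod_i[-y_i/8,y_i/8]$, whose volume is $4^{-a}\prod_iy_i$.

Since $\binom{|B_t|-1}{a}\le(24e)^a$, Theorem 1.3 gives
$$\frac{\operatorname{vol}W_t}{\operatorname{vol}Q_t}\le(73728e^2)^a\,\frac{\operatorname{vol}W_{t+1}}{\operatorname{vol}Q_{t+1}}.$$
Multiply these inequalities over $t$. By (1) and Theorem 1.2,
$$\operatorname{vol}W\le(73728e^2)^d\operatorname{vol}\mathcal B(\kappa)\le(4\cdot73728e^2)^d\operatorname{vol}\mathcal C(v),$$
and $4\cdot73728e^2<3\cdot10^6$. ∎

We have not optimised this constant.

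### 4.2 The weak and the strong core of 3-monotone extensions

Let $v$ be a non-degenerate 3-monotone game. Subtracting an additive game translates all cores and preserves $S^n$ and $M_3^n$. We may therefore assume that $v(i)=0$ for all $i$.

We build a tree of coalitions with root $N$, following the idea of Narayanan's principal sequence of partitions [16]. The children of a node $S$ with $|S|\ge2$ form a partition $\pi$ of $S$ into at least two parts that minimises
$$\frac{v(S)-\sum_{T\in\pi}v(T)}{|\pi|-1}.$$
Let $\lambda_S$ be the minimum and $c_S$ the number of children. The leaves are the singletons, and $\sum_S(c_S-1)=d$, where $S$ runs over the inner nodes. We put
$$\Lambda=\prod_S\lambda_S^{\,c_S-1}.$$

Non-degeneracy gives $\lambda_N>0$. If an inner node $T$ is a child of $S$, then $\lambda_T\ge\lambda_S$. Indeed, replacing $T$ by its children gives a partition of $S$ whose quotient is a weighted mean of $\lambda_S$ and $\lambda_T$.

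**Lemma 8.** The set of all $x$ with $x(N)=v(N)$ and $x(T)\ge v(T)$ for every node $T$ has volume at most $\Lambda d^d/d!$.

*Proof.* For a node $S$ and $s\ge0$, let $V_S(s)$ be the volume of
$$\{x\in\mathbb R^S:x(S)=v(S)+s,\ x(T)\ge v(T)\text{ for all nodes }T\subseteq S\}.$$
Let $d_S=|S|-1$, and let $\Lambda_S$ be the part of the product $\Lambda$ that comes from nodes contained in $S$. For leaves, $V_S=\Lambda_S=1$. For inner nodes we prove by induction that
$$V_S(s)\le\Lambda_S\frac{(d_S+s/\lambda_S)^{d_S}}{d_S!}.$$

By Fubini's theorem, $V_S(s)$ is the integral of $\prod_TV_T(s_T)$, where $T$ runs over the children of $S$. The domain is given by $s_T\ge0$ and $\sum_Ts_T=s+\lambda_S(c_S-1)$.

Substitute $t_T=d_T+s_T/\lambda_S$. The new variables are non-negative and sum to $U=d_S+s/\lambda_S$. By induction and $\lambda_T\ge\lambda_S$, we have $V_T(s_T)\le\Lambda_Tt_T^{d_T}/d_T!$, and this also holds for leaves. Dirichlet's integral now gives
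$$V_S(s)\le\lambda_S^{c_S-1}\prod_T\Lambda_T\int_{t\ge0,\ \sum t_T=U}\ \prod_T\frac{t_T^{d_T}}{d_T!}=\Lambda_S\frac{U^{d_S}}{d_S!}.$$
The lemma is the case $S=N$, $s=0$. ∎

For the strong core we inscribe a zonotope. Let $E(S)$ be the set of pairs of players of $S$, and let $E=E(N)$. For $y\in\mathbb R_+^E$, put
$$Z(y)=\sum_{ij\in E}y_{ij}[\mathbf e_i,\mathbf e_j].$$

For $T\subseteq\{1,\dots,i-1\}$, put $v_i(T)=v(T\cup i)-v(T)$. The game $v_i$ is non-decreasing because $v$ is convex, and it is convex because $v$ is 3-monotone. Moreover,
$$v(S)=\sum_{i\in S}v_i(S\cap\{1,\dots,i-1\}).\tag{3}$$

Let $\Pi\subseteq\mathbb R_+^E$ be the set of all $y$ such that $(y_{ij})_{j<i}\in\mathcal C(v_i)$ for every $i\ge2$. By (3), each $y\in\Pi$ defines a 2-additive game $S\mapsto y(E(S))$ that dominates $v$. Domination of 3-monotone games by 2-additive games was studied by Grabisch and Miranda [10]. We need a dominating game with a large core and a short description.

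**Lemma 9.** There is a point $y$ in a face of $\Pi$ of dimension at most $d$ such that $\operatorname{vol}Z(y)\ge\Lambda$.

*Proof.* For $A\subseteq E$, let $p(A)=\sum_iv_i(\{j<i:ij\in A\})$. This function is supermodular and non-decreasing, and
$$\Pi=\{y:y(E)=p(E),\ y(A)\ge p(A)\text{ for all }A\}.$$
By (3), every partition $\pi$ of $N$ satisfies $p\big(\bigcup_{T\in\pi}E(T)\big)=\sum_{T\in\pi}v(T)$.

For an inner node $S$, let $E_S$ be the set of pairs joining different children of $S$. View it as a multigraph on the children, with graphic rank function $r_S$. The function
$$g(A)=\sum_S\lambda_Sr_S(A\cap E_S)$$
is submodular and non-decreasing, and $g(E)=v(N)=p(E)$.

We claim that $p\le g$. List the inner nodes as $S_1,S_2,\dots$, with parents before children. Let $F_j$ be the set of pairs inside the parts obtained after splitting $S_1,\dots,S_j$. By supermodularity,
$$p(A)=\sum_j\big(p(A\cap F_{j-1})-p(A\cap F_j)\big)\le\sum_j\big(p(F_j\cup(A\cap E_{S_j}))-p(F_j)\big).$$
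Fix $S=S_j$, and let $\sigma$ be the partition of $S$ obtained by merging children connected by $A\cap E_S$. By monotonicity of $p$ and the definition of $\lambda_S$, the $j$-th term on the right is at most
$$\sum_{T\in\sigma}v(T)-\big(v(S)-\lambda_S(c_S-1)\big)\le\lambda_S(c_S-|\sigma|)=\lambda_Sr_S(A\cap E_S).$$
This proves the claim. By Theorem 2.4, the polytope $\Pi\cap\mathcal B(g)$ is nonempty. Let $y$ be one of its vertices.

A marginal vector of $g$ selects a spanning tree in each multigraph $E_S$ and gives its edges weight $\lambda_S$. Together these edges form a spanning tree on $N$. The corresponding zonotope is a parallelotope of volume $\Lambda$. The set $Z(y)$ is a Minkowski convex combination of such parallelotopes, so $\operatorname{vol}Z(y)\ge\Lambda$ by Theorem 1.1.

It remains to bound the dimension. Call $A$ *tight* if $y(A)=g(A)$, and let $E'$ be the support of $y$. If $A$ is tight, so is $A\cap E'$. The tight subsets of $E'$ are closed under union and intersection, so their indicator vectors are spanned by those of a maximal chain. Along this chain $g$ strictly increases. Hence so does the integer $\sum_Sr_S(A\cap E_S)$, which is at most $d$. The tight sets therefore impose at most $d$ independent equations on $\mathbb R^{E'}$.

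The smallest face of $\Pi$ containing $y$ lies in $\mathbb R^{E'}$, because $\Pi\subseteq\mathbb R^E_+$. If its dimension exceeded $d$, we could move $y$ in two opposite directions inside $\Pi\cap\mathcal B(g)$. This is impossible at a vertex. ∎

**Theorem 10.** For every non-degenerate 3-monotone game $v$, there are families $\mathcal K_1\subseteq\mathcal K_2$ with $|\mathcal K_1|\le2n$ and $|\mathcal K_2|\le4n^2$ such that
$$\Lambda\le\operatorname{vol}\cap\mathcal C(M_3^n,\mathcal K_2)(v)\le\operatorname{vol}\mathcal C(v)\le\operatorname{vol}\cup\mathcal C(S^n,\mathcal K_1)(v)\le\frac{d^d}{d!}\Lambda.$$
In particular, $\rho^\cup(M_3^n,\mathcal K_1,v)\cdot\rho^\cap(M_3^n,\mathcal K_2,v)<e$.

*Proof.* Let $\mathcal K_1$ consist of $\emptyset$ and the nodes of the tree. Lemma 8 gives the last inequality.

Take $y$ from Lemma 9. A face of $\Pi$ is a product of faces of the $d$ cores $\mathcal C(v_i)$. By Carathéodory's theorem, the vectors $(y_{ij})_{j<i}$ are convex combinations of marginal vectors of the games $v_i$, with at most $2d$ marginal vectors in total. Each of these is determined by at most $2d$ values of $v$. Adding the corresponding coalitions to $\mathcal K_1$ gives $\mathcal K_2$, of size at most $4d^2+2n\le4n^2$.

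Let $w$ be a 3-monotone extension of $(N,\mathcal K_2,v)$. Each game $w_i$ is convex and shares the selected marginal vectors with $v_i$, so $(y_{ij})_{j<i}\in\mathcal C(w_i)$. By (3) applied to $w$, every $x\in Z(y)$ satisfies
$$x(S)\ge y(E(S))\ge w(S),$$
with equality for $S=N$. Thus $Z(y)$ lies in the strong core, which gives the first inequality. The middle two hold because $v$ is itself an extension. ∎

Both resulting bounds on $\operatorname{vol}\mathcal C(v)$ are attained. The lower one is attained by $\sum_{ij}u_{\{i,j\}}$, summed over the edges of a spanning tree, and the upper one by $u_N$.

### 4.3 Lower bounds

The first two theorems show that the classes of extensions in Theorems 7 and 10 cannot be enlarged by one step. In both examples the underlying game still belongs to the smaller class.

**Theorem 11.** There is a non-degenerate convex game $v$ such that every $\mathcal K$ of size $m$ satisfies
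$$\rho^\cup(S^n,\mathcal K,v)\ge\frac1{22}\sqrt{\frac n{\ln 2m}}.$$

*Proof.* Let $v(N)=n$, and let $v(S)=|S|-1$ for $\emptyset\ne S\ne N$. This is the sum of the convex games $(|S|-1)_+$ and $u_N$. Its core is $\mathbf 1+\{z:z(N)=0,\ \|z\|_1\le2\}$, which has volume at most $4^d/d!\le(4e/d)^d$.

Let $w(S)$ be the maximum of $\sum_Tv(T)$ over partitions of $S$ into members of $\mathcal K$. This is the lower game of [15], and it is a superadditive extension. Its core contains every point $\mathbf 1+z$ with $z(N)=0$ and $z(S)\ge-1$ for all $S\in\mathcal K$.

Put $a=(2d\ln2m)^{-1/2}$. Choose $z_1,\dots,z_d$ independently and uniformly from $[-a,a]$, and let $z_n=-\sum_{i\le d}z_i$. Up to sign, each $z(S)$ is a sum of at most $d$ of the independent variables. Hoeffding's inequality gives $\Pr(z(S)<-1)\le1/(2m)$.

Hence $\operatorname{vol}\mathcal C(w)\ge(2a)^d/2\ge a^d$, and the ratio is at least $ad/(4e)$. The claim follows from $d\ge n/2$. ∎

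The next proof hides a random cut, as in the oracle lower bounds of [7, 20]. A standard symmetrisation then turns a bound on widths into a bound on volume.

**Theorem 12.** For the positive game $v(S)=\binom{|S|}2$, every $\mathcal K$ of size $m$ satisfies
$$\rho^\cap(C^n,\mathcal K,v)\ge\frac1{31}\sqrt{\frac n{\ln2m}}.$$

*Proof.* The core is $Z(\mathbf 1)$. The vector $\mathbf 1\in\mathbb R^E$ is the average of all spanning trees with edge weights $n/2$. By Theorem 1.1, $\operatorname{vol}\mathcal C(v)\ge(n/2)^d$.

For $r\in\{-1,1\}^N$, put $t_r=\max_{S\in\mathcal K}|r(S)|$ and
$$w_r(S)=v(S)+\psi(r(S)),\qquad\text{where }\psi(s)=\tfrac12(|s|-t_r)_+^2.$$
The second differences of $v$ equal 1. Those of $\psi(r(S))$ are at least $-1$, because $\psi'$ is 1-Lipschitz. So $w_r$ is a convex extension.

Let $R=\{i:r_i=1\}$, $a=|R|$ and $b=n-a$. Since $\psi(s)\ge s^2/2-t_r|s|$, we have
$$\kappa^{w_r}(R)=ab-\psi(a)-\psi(b)\le nt_r.$$
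By (1), any two points $x,x'$ of the strong core satisfy $\langle r,x-x'\rangle\le2nt_r$. For uniformly random $r$, the subgaussian maximal inequality gives $\mathbb Et_r\le\tau$, where $\tau=\sqrt{2n\ln2m}$.

Let $X\subseteq\mathbb R^d$ be the strong core with its last coordinate deleted. We may assume that $X\ne\emptyset$. Averaging over $r_n$ shows that the width of $X$ along a random $r'\in\{-1,1\}^d$ has mean at most $2n\tau$. Equivalently, $\mathbb E\max_{x\in X}\langle r',x\rangle\le n\tau$.

The Minkowski average of the $2^d$ coordinate reflections of $X$ therefore lies in the $\ell_1$-ball of radius $n\tau$. By Theorem 1.1,
$$\operatorname{vol}X\le\frac{(2n\tau)^d}{d!}\le(4e\tau)^d.$$
The ratio is at least $n/(8e\tau)$, and $8e\sqrt2<31$. ∎

Linearly many values are needed even if the minimal information is free and the extensions are positive.

**Theorem 13.** Let $n=2h\ge4$. For every $L$, there is a non-degenerate positive game $v$ such that $\rho^\cup(P^n,\mathcal K,v)>L$ whenever $|\mathcal K\setminus\mathcal K_{\min}|\le h-2$.

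*Proof.* Let $T_j=\{2j-1,2j\}$ and $0<\delta\le1$. For $a\in\mathbb R^h_+$, put $v^a=\sum_ja_ju_{T_j}+\delta u_N$, and let $v=v^{\mathbf 1}$.

Agreement of $v^a$ with $v$ on $\mathcal K$ imposes at most $h-1$ linear equations on $a$. So there is $b$ with $\|b\|_\infty=1$ such that $v^{\mathbf 1+sb}$ is a positive extension for all $|s|\le1/2$.

Let $\Sigma$ be the standard simplex in $\mathbb R^h$. In the coordinates $(x(T_j))_j$ and $(x_{2j})_j$,
$$(a+\delta\Sigma)\times\prod_j[0,a_j]\ \subseteq\ \mathcal C(v^a)\ \subseteq\ (a+\delta\Sigma)\times\prod_j[0,a_j+\delta].$$
Values of $s$ spaced $2\delta$ apart thus give at least $1/(2\delta)$ disjoint cores, each of volume at least $4^{-h}\operatorname{vol}\mathcal C(v)$. It suffices to take $\delta$ small. ∎

Finally, a subexponential number of values improves on Theorem 7 by at most a constant factor, and the next theorem shows that some constant factor always remains.

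**Theorem 14.** For every $k\ge2$ there is $c_k>0$ with the following property. For all large $n$, there is a non-degenerate $v\in M_k^n$ such that $\rho^\cup(M_k^n,\mathcal K,v)\ge1+c_k$ whenever $|\mathcal K|\le e^{c_kn}$.

*Proof.* Let $\xi$ have density $2e^{-t}$ on $[0,\ln2]$. Its quantile function is $q(p)=-\ln(1-p/2)$. Put
$$G(p)=\int_0^pq,\qquad s=G(1)=\mathbb E\xi,\qquad u(p)=sp-G(p).$$
Then $u(0)=u(1)=0$ and $0<u<1$ on $(0,1)$. For $j\ge2$ and $p\in[0,1]$, we have $G^{(j)}(p)=(j-2)!/(2-p)^{j-1}\ge1/4$.

Let $\Omega=\{x\in[0,\ln2]^n:x(N)=sn\}$. For a coalition $S$ and $x\in\Omega$, write $p=|S|/n$ and $D_x(S)=sp-x(S)/n$. With constants $\gamma,\delta>0$, define
$$v(S)=n\big(G(p)+\gamma u(p)^{k+1}\big),\qquad w_x(S)=v(S)-n\gamma\,(D_x(S)-\delta)_+^{k+1}.$$

For $2\le j\le k$, the $j$-th differences of $nG(p)$ are at least $n^{1-j}/4$. Those of the other two terms are $O_k(\gamma n^{1-j})$, uniformly in $x$ and $\delta$. Fix $\gamma\le1/(2k+2)$, depending only on $k$, so small that $v$ and all the games $w_x$ are $k$-monotone. The point $s\mathbf 1$ satisfies all proper core inequalities of $v$ strictly, so $v$ is non-degenerate.

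*Typical points of $\Omega$.* Take $d$ independent copies of $\xi$ and complete them to a vector with sum $sn$. By the local limit theorem, this vector lies in $\Omega$ with probability at least a constant times $n^{-1/2}$. Its density varies on $\Omega$ by a factor of at most 2. So Hoeffding's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality [14] transfer to a uniform point $x\in\Omega$ at the cost of a factor $O(\sqrt n)$. Both inequalities bound the probability of a deviation $\eta$ by $2e^{-2d\eta^2}$. Thus, for fixed $\eta>0$ and large $n$, each of the following fails with probability at most $e^{-\eta^2n}$:

- (a) $D_x(S)\le\eta$, for a given coalition $S$;
- (b) for all $j$, the sum of the $j$ smallest coordinates of $x$ is within $\eta n$ of $nG(j/n)$.

For (b), we used that two quantile functions have the same $L_1$-distance as the corresponding distribution functions.

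*The core is small.* We have $v(i)\ge0$ and $v(N)-v(N\setminus i)\le\ln2$, so $\mathcal C(v)\subseteq\Omega$. Put $\eta_0=\gamma u(1/2)^{k+1}/2$. For large $n$, every point of the core violates (b) with $\eta=\eta_0$ and $j=\lfloor n/2\rfloor$. Hence
$$\operatorname{vol}\mathcal C(v)\le e^{-\eta_0^2n}\operatorname{vol}\Omega.$$

*The weak core is large.* Put $\delta=\eta_0^2/8$. If $x\in\Omega$ satisfies (b), then
$$D_x(S)\le\min\{sp,\ (\ln2-s)(1-p),\ u(p)+\eta\}.$$
The first two expressions are the tangents to $u$ at 0 and 1. For a sufficiently small fixed $\eta$, the minimum is therefore at most $(1+\delta)u(p)$ on all of $[0,1]$.

Suppose that $|\mathcal K|\le e^{\delta^2n/2}$. For large $n$, at least half of $\Omega$ satisfies both (b) and $D_x\le\delta$ on $\mathcal K$. Shrink this part of $\Omega$ towards $s\mathbf 1$ by the factor $1-2\delta$. Every resulting point $x$ satisfies $D_x\le\delta$ on $\mathcal K$, so $w_x$ is an extension. It also satisfies $D_x(S)\le(1-\delta)u(p)$ for all $S$. Writing $D=D_x(S)$ and $u=u(p)$, we obtain
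$$\gamma\big(u^{k+1}-(D-\delta)_+^{k+1}\big)\le\gamma(k+1)u^k(u-D+\delta)\le\tfrac12(u-D+\delta u)\le u-D.$$
This says exactly that $x(S)\ge w_x(S)$, so $x\in\mathcal C(w_x)$.

The weak core thus has volume at least $\frac12(1-2\delta)^d\operatorname{vol}\Omega$. The ratio is at least $2^{-1/d}(1-2\delta)e^{8\delta}$, which exceeds $1+\delta$ for large $n$. We may take $c_k=\delta^2/2$. ∎

## 5 Conclusion

Minimal information gives only trivial approximations of the core. For a non-degenerate convex game, linearly many well-chosen values already give a weak core with the right volume radius up to a constant. The strong core needs one more order of monotonicity, after which quadratically many values suffice. With one step less knowledge about the class, each approximation requires exponentially many values in the worst case.

Three questions remain. The first is the best constant in Theorem 7, which lies between $1+c_2$ and $3\cdot10^6$. The second concerns positive extensions. Our constants $c_k$ tend to zero, so Theorem 14 does not decide whether polynomially many values give ratios $1+\varepsilon$ for positive games. The third is algorithmic. The proof of Theorem 7 uses exact maximisers of set functions, and we do not know how many queries are needed to find a comparable family of coalitions.
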